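# Can a Single Reward Stand In for the Feasible Set? The Price of Using Inverse RL for Forward RL

Claude

*Autonomous unpublished manuscript*

## Abstract

In Inverse Reinforcement Learning (IRL), demonstrations determine a whole set of feasible rewards, while a forward RL algorithm needs just one and optimizes it only approximately. Lazzati, Mutti, and Metelli (2024) observed that an arbitrary feasible reward is unsafe for this purpose. We ask how safe the *best* reward is. We define the *price of a single reward* as the smallest $\kappa$ for which some bounded linear reward makes each of its $\eta$-optimal policies $\kappa\eta$-optimal under every feasible reward. In Linear Markov Decision Processes (MDPs) with dimension $d$ and horizon $H\le \mathrm{poly}(d)$, we prove that the worst-case price is

$$\widetilde\Theta\Big(\min_{k\in\{1,2,\dots\}}\ d^{\,1+k/2}\,\big(H/\sqrt d\big)^{1/k}\Big).$$

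The rate is $dH$ up to $H=d^{3/2}$, then $d^{7/4}\sqrt H$ up to $H=d^{7/2}$, and so on through infinitely many phases. We also show that a reward attaining this price, up to any additive error, can be extracted from an IRL classifier. The number of samples required does not depend on the number of states.

## 1 Introduction

Inverse Reinforcement Learning seeks a reward that explains the behavior of an expert [3]. The recovered reward is often handed to a forward RL algorithm, in the hope that the resulting policy serves the expert's true objective.

Many rewards explain the same behavior, and the literature has responded in three ways. (i) Classical methods select one reward by a margin or a likelihood [3, 4]. (ii) Theoretical works estimate the entire *feasible set* [5]. (iii) Lazzati, Mutti, and Metelli [1] proved that this set cannot be learned efficiently in large Linear MDPs, and proposed to classify rewards by their *compatibility* with the expert.

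None of these choices guarantees that a policy trained on the output is good for the true reward. Appendix C.3 of [1] formulates the guarantee one would like: every $\eta$-optimal policy for the learned reward should be $f(\eta)$-optimal for the true one. It concludes that neither feasibility nor compatibility implies such a guarantee. This leaves a quantitative question that, to our knowledge, has not been posed:

*If the reward is chosen as well as possible, how small can $f$ be?*

**Original Contributions.** We answer this question for Linear MDPs.

- We introduce *proxy rewards*, for which $f(\eta)=\kappa\eta$, and relate them to compatibility. Classical convexity gives $\kappa=\mathcal O(dH)$ (Section 3).
- We improve this bound polynomially for long horizons. For every fixed $k$, we obtain $\kappa=\widetilde{\mathcal O}(d^{1+k/2}(H/\sqrt d)^{1/k})$. The expert may be stochastic or suboptimal, and no coverage is assumed (Section 4.1).
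- We prove a lower bound that matches, up to logarithmic factors, whenever $H$ is polynomial in $d$. It holds with two actions and a deterministic expert (Section 4.2).
- We convert any PAC algorithm for IRL classification into an algorithm that learns a proxy reward at this price (Section 5).

Appendix A discusses related works, and Appendices B–D contain the proofs.

## 2 Preliminaries

**Notation.** We write $[H]=\{1,\dots,H\}$ and $z^\pm=\max\{\pm z,0\}$. A norm without subscript is the maximum absolute value over all arguments. The symbols $\widetilde{\mathcal O},\widetilde\Theta$ hide logarithmic factors.

**Linear MDPs.** We consider an MDP without reward $(\mathcal S,\mathcal A,H,d_0,p)$, where $\mathcal S$ and $\mathcal A$ are finite but arbitrarily large. It is *linear* [6] if $p_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$ for a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. Let $\mathcal L=\{\langle\phi,\theta\rangle:\theta\in\mathbb R^d\}$. For every $f:\mathcal S\to\mathbb R$, the function

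$$(P_hf)(s,a)=\sum_{s'}p_h(s'|s,a)f(s')$$

belongs to $\mathcal L$. Unless stated otherwise, a *reward* is an element of $\mathcal L^H$. The bounded rewards form the set $\mathfrak R_\phi=\{r\in\mathcal L^H:\|r\|\le1\}$.

**Value Functions.** We denote by $J^\pi(r)$ and $J^*(r)$ the utility of policy $\pi$ and the optimal utility. The optimal value function is $V_h^*(r)$. The value functions of the expert's Markov policy $\pi^E$ are $V^E_h(r)$ and $Q^E_h(r)$. They are linear in $r$, and $Q^E_h(r)\in\mathcal L$. We write $\mathbb E_h$ for the expectation over $(s_h,a_h)$ under $\pi^E$. All functions indexed by stage $H+1$ are zero.

**Compatibility.** Following [1], the (non)compatibility of $r$ with $\pi$ is

$$\mathcal C_\pi(r)=J^*(r)-J^\pi(r).$$

We abbreviate $\mathcal C=\mathcal C_{\pi^E}$. This function is subadditive and positively homogeneous. Hence, for each $\Delta\ge 0$, the set

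$$\mathcal R_\Delta=\{r\in\mathfrak R_\phi:\mathcal C(r)\le\Delta\}$$

is convex and contains $0$. The feasible set is $\mathcal R_0$.

## 3 Proxy Rewards

Any feasible reward may be the true one, so a guarantee for forward RL must hold for all of them.

**Definition 3.1 (Proxy Reward).** A reward $\widehat r\in\mathfrak R_\phi$ is a *$(\kappa,\epsilon)$-proxy* if

$$\mathcal C_\pi(r)\le\kappa\,\mathcal C_\pi(\widehat r)+\epsilon\qquad\text{for all policies }\pi\text{ and all }r\in\mathcal R_0 .$$

The *price of a single reward* $\kappa^*(d,H)$ is the infimum of the $\kappa$ such that every instance with dimension $d$ and horizon $H$ has a $(\kappa,0)$-proxy.

The constraint $\|\widehat r\|\le1$ fixes the scale. With this constraint, $\kappa$ is the factor by which forward RL must tighten its accuracy because the true reward is unknown.

**Example 3.1.** A driver makes one decision ($H=1$). She can commit no infraction (feature $0$), only infraction $i\in[d]$ (feature $-e_i/\sqrt d$), or all of them (the sum of these features). The expert commits none. The feasible rewards are the lists of fines $c_i\ge0$ with $\sum_ic_i\le1$. Any one infraction might carry the whole fine, so a $(\kappa,0)$-proxy must charge at least $1/\kappa$ for each. Therefore $\kappa\ge d$.

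The next result shows that $\widehat r$ is a proxy whenever all the *differences* $\kappa\widehat r-r$ are compatible with the expert.

**Proposition 3.1.** *For all rewards $r,\widehat r$, all $\kappa\ge0$, and all policies $\pi$,*

$$\mathcal C_\pi(r)\le\kappa\,\mathcal C_\pi(\widehat r)+\mathcal C(\kappa\widehat r-r)+\mathcal C(r).\tag{1}$$

*Moreover, $\kappa^*(d,H)\le2dH$.*

The bound $2dH$ uses only that the feasible set is convex and has dimension at most $dH$.

**Remark 3.1.** If the proxy need not be linear, one can assign $+1$ to the state-action-stage triples visited by the expert and $-1$ to the others, in the spirit of [7]. This gives $\kappa=H$, because under a feasible reward a policy loses at most $2H$ times its probability of leaving the expert's support. Such a reward is a table over all states and generally lies outside the Linear MDP model.

Both bounds grow linearly with $H$. We now show that this growth is unavoidable only for short horizons.

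## 4 The Price of a Single Reward

For $x>1$ and $H\ge1$, define

$$\Psi(x,H)=\min_{k\in\{1,2,\dots\}}\ x^{\,1+k/2}\big(H/\sqrt x\big)^{1/k}.$$

### 4.1 Upper Bound

**Theorem 4.1 (Upper Bound).** *Let $\kappa=\Psi(60d\lceil\log_24H\rceil,H)$. For every Linear MDP, every policy $\pi^E$, and every $\Delta\ge0$, there is $\widehat r\in\mathfrak R_\phi$ such that*

$$\mathcal C(\kappa\widehat r-r)+\mathcal C(r)\le\kappa H\Delta\qquad\text{for all }r\in\mathcal R_\Delta .$$

*Consequently, $\mathcal C_\pi(r)\le\kappa\big(\mathcal C_\pi(\widehat r)+H\Delta\big)$ for all $\pi$ and all $r\in\mathcal R_\Delta$. In particular, $\kappa^*(d,H)\le\kappa$.*

The idea is as follows. At a single stage, a sum of $\mathcal O(d)$ feasible rewards penalizes every deviation at least as much as any feasible reward does. However, the sums chosen at consecutive stages can have value functions that differ by order $dH$, and the reward must pay for this difference.

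We therefore first choose such sums on a coarse grid of stages and interpolate slowly between them. This lets us add a feasible complement to each reward so that all the resulting value functions lie in a narrower band. We repeat on finer grids. Each round costs a factor $\widetilde{\mathcal O}(d)$, and $k$ counts the rounds.

### 4.2 Lower Bound

**Theorem 4.2 (Lower Bound).** *Let $H\ge2$, $\ell=\lceil\log_2 2dH\rceil$, and $m=\lfloor d/(3\log_22H)\rfloor$, and assume $m\ge4$. There is a Linear MDP with two actions, $\mathcal O(dH)$ states, and a deterministic expert, in which every $(\kappa,0)$-proxy has*

$$\kappa\ge\frac{\Psi(m,H)}{128\,\ell^{7/2}} .$$

This barrier holds even when the dynamics and the expert are known. The instance offers many ways to deviate from the expert, each of which is costly under one feasible reward. They are arranged over $k$ nested time scales so that their effects nearly cancel when summed. No bounded linear reward can then penalize all of them substantially.

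**Corollary 4.3.** *For every fixed $a>0$, as $d\to\infty$ with $2\le H\le d^a$, we have $\kappa^*(d,H)=\widetilde\Theta(\Psi(d,H))$.*

The $k$-th phase ends at $H=d^{(k^2+k+1)/2}$. The first four phases are:

| Horizon | Price, up to logarithms |
|---|---|
| $H\le d^{3/2}$ | $dH$ |
| $d^{3/2}\le H\le d^{7/2}$ | $d^{7/4}H^{1/2}$ |
| $d^{7/2}\le H\le d^{13/2}$ | $d^{7/3}H^{1/3}$ |
| $d^{13/2}\le H\le d^{21/2}$ | $d^{23/8}H^{1/4}$ |

We note three consequences.

1. For fixed $d$, the price is $H^{o(1)}$.
2. No bound of the form $\mathrm{poly}(d,\log H)$ holds, because $\Psi=d^{k+3/2}$ at the end of phase $k$.
3. From the third phase on, the best linear reward improves on the guarantee $H$ of the unrestricted reward in Remark 3.1.

## 5 Learning a Proxy from an IRL Classifier

Learning the feasible set takes $\Omega(|\mathcal S|)$ samples [1, Section 3]. Inequality (1) lets us avoid it, because the inequality involves the expert only through $\mathcal C$.

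An $(\epsilon_0,\delta)$-PAC algorithm for IRL classification on $\mathfrak R_\phi$ returns a function $\widehat{\mathcal C}$ such that $\sup_{r\in\mathfrak R_\phi}|\widehat{\mathcal C}(r)-\mathcal C(r)|\le\epsilon_0$ with probability at least $1-\delta$ [1]. With $\kappa$ as in Theorem 4.1, we proceed in two phases.

**Classification phase.** Run such an algorithm with $\epsilon_0=\epsilon/(10\kappa H)$. Set $\widehat{\mathcal R}=\{r\in\mathfrak R_\phi:\widehat{\mathcal C}(r)\le\epsilon_0\}$.

**Selection phase.** Return any $\widehat r\in\mathfrak R_\phi$ that minimizes, up to an additive $\epsilon_0$,

$$\Phi(\widehat r)=\sup_{r\in\widehat{\mathcal R}}\ \widehat{\mathcal C}\Big(\frac{\kappa\widehat r-r}{\kappa+1}\Big).$$

**Theorem 5.1.** *With probability at least $1-\delta$, the returned reward is a $(\kappa,\epsilon)$-proxy.*

For instance, suppose that the normalization of Linear MDPs in [1] holds for all rewards in $\mathfrak R_\phi$. By [1, Theorem 5.1], CATY-IRL is then $(\epsilon_0,\delta)$-PAC with

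$$\widetilde{\mathcal O}\Big(\frac{H^3d}{\epsilon_0^2}\log\frac1\delta\Big)\ \text{demonstrations and}\quad\widetilde{\mathcal O}\Big(\frac{H^5d}{\epsilon_0^2}\Big(d+\log\frac1\delta\Big)\Big)\ \text{episodes},$$

up to terms of lower order in $1/\epsilon_0$. Since $\kappa=\widetilde{\mathcal O}(dH)$, a proxy at the price of Theorem 4.1 is learnable from $\mathrm{poly}(d,H,1/\epsilon,\log(1/\delta))$ samples.

## 6 Conclusions

A single linear reward can replace the feasible set in forward RL, and it can be learned in large state spaces. We have determined the loss of accuracy that this replacement causes, up to logarithmic factors, for every polynomial relation between horizon and dimension.

**Limitations.** The logarithmic gap between our bounds grows with the phase index $k$. The lower bound concerns linear proxies. We do not give a polynomial-time implementation of the selection phase. All guarantees refer to the environment in which the expert acts.

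**Future Directions.** It would be useful to compute near-optimal proxies efficiently, and to determine the price when the dynamics change between demonstration and deployment.

## A Related Works

**Selecting a reward.** The closest work is Appendix C.3 of [1], from which we take the forward RL requirement. The compatibility framework is extended in [2], and feasible sets for suboptimal demonstrators are studied in [10]. The works [8, 9] select one reward from a partially identified set, through a worst-case criterion and through centroids, respectively. We are not aware of bounds on $\kappa^*$ in this literature.

**Regret under a learned objective.** Inverse optimization [12, 13] studies the decisions obtained by exactly optimizing an estimated objective. Definition 3.1 concerns all approximately optimal policies. The rates in [11] are for regularized IRL. STARC metrics [14] bound regret through a distance to the true reward, which demonstrations of an optimal policy need not make small. Definition 3.1 resembles a linear surrogate regret bound [15], with one surrogate serving a whole set of targets.

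**Techniques.** The bound in Proposition 3.1 is a form of Minkowski's classical bound on the asymmetry of convex bodies. Central scenarios are used similarly in min-max regret optimization [16]. Lemma B.1 is the volumetric spanner of [17], with the exchange argument of [18].

Our interpolation and envelope steps are modelled on the extension theorems of Whitney and McShane. Lipschitz selection of points from convex sets by means of barycenters is studied in [19]. The factor $\sqrt d$ in both our bounds has the same source as the amplification of misspecification in linear models [20, 21]. The random factorization in Appendix C.3 is an instance of Maurey's sampling argument.

## B Proofs for Section 3

**Lemma B.1 (Volumetric Spanner [17, 18]).** *Let $\psi$ be a bounded map from a nonempty set $Z$ to $\mathbb R^n$. There are $z_1,\dots,z_{2n}\in Z$ such that every $z\in Z$ satisfies $\psi(z)=\sum_i\lambda_i\psi(z_i)$ for some $\lambda$ with $\|\lambda\|_2\le1$.*

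*Proof.* Work in the span of $\psi(Z)$, of dimension $n'\le n$. The case $n'=0$ is trivial. Choose the $z_i$ so that the determinant of $\Sigma=\sum_i\psi(z_i)\psi(z_i)^\top$ is within a factor $1+1/(2n)$ of its supremum. Let $g(z,z')=\psi(z)^\top\Sigma^{-1}\psi(z')$. Replacing $z_i$ by $z$ multiplies the determinant by

$$(1+g(z,z))(1-g(z_i,z_i))+g(z,z_i)^2\le1+\tfrac1{2n}.$$

Summing over $i$ gives $(1+g(z,z))(2n-n')+g(z,z)\le2n+1$, so $g(z,z)\le1$. Take $\lambda_i=g(z,z_i)$, for which $\|\lambda\|_2^2=g(z,z)$. ∎

*Proof of Proposition 3.1.* Let $y=\kappa\widehat r$. By linearity of the utilities,

$$\mathcal C_\pi(r)=\mathcal C(r)+\big[J^{\pi^E}(y)-J^\pi(y)\big]+\big[J^\pi(y-r)-J^{\pi^E}(y-r)\big].$$

The two brackets are at most $\mathcal C_\pi(y)$ and $\mathcal C(y-r)$, which proves (1).

Now apply Lemma B.1 to $\mathcal R_0$ with $n=dH$, and let $\widehat r$ be the average of the resulting rewards $z_i$. For $r\in\mathcal R_0$, we have $2dH\,\widehat r-r=\sum_i(1-\lambda_i)z_i$. The coefficients are nonnegative, so this reward has $\mathcal C=0$, and (1) applies. ∎

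## C Proofs for Section 4

### C.1 The Function $\Psi$

Let $M_k=H^{1/k}x^{(k^2-1)/(2k)}$, so that $\Psi(x,H)=x\min_kM_k$. We have $M_1=H$ and $M_{k+1}^{k+1}=M_k^k\,x^{k+1/2}$. Comparing a minimizer $k$ with its neighbors shows that $M=M_k$ satisfies

$$M^k=Hx^{(k^2-1)/2},\qquad M\le\min\{H,\,x^{k+1/2}\},\qquad M\ge x^{k-1/2}\ \text{ if }k\ge2.\tag{2}$$

### C.2 Proof of Theorem 4.1

Fix $F=\mathcal R_\Delta$ and $N=2d\lceil\log_24H\rceil$. Since $F$ is convex and contains $0$, the sets $\sigma F$ increase with $\sigma\ge 0$, and $\sigma F+\sigma'F=(\sigma+\sigma')F$. Every $r\in\sigma F$ has $\|r\|\le\sigma$ and $\mathcal C(r)\le\sigma\Delta$.

**Step 1: approximation near one stage.**

**Lemma C.1.** *For each integer $\nu\ge1$ there is $c_\nu\in F$ with the following property. For each $r\in F$ there is a reward $z_\nu(r)$ such that*

$$Nc_\nu+z_\nu(r)-r\in2NF,\qquad\|V^E_t(z_\nu(r))\|\le2\sqrt N\,|t-\nu|\quad\text{for all }t\in[H].$$

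*Proof.* Let $\mathcal T=\{\nu,\nu+1,\nu+2,\nu+4,\nu+8,\dots\}\cap[H]$. The map $r\mapsto(Q_t^E(r))_{t\in\mathcal T}$ takes values in a space of dimension at most $N/2$. Lemma B.1 gives $v_1,\dots,v_N\in F$ and, for each $r\in F$, coefficients $\lambda$. Set

$$c_\nu=\frac1N\sum_iv_i,\qquad z_\nu(r)=r-\sum_i\lambda_iv_i .$$

Then $Nc_\nu+z_\nu(r)-r=\sum_i(1-\lambda_i)v_i\in2NF$. Also, $\|z_\nu(r)\|\le1+\|\lambda\|_1\le2\sqrt N$.

The function $V^E_{t'}(z_\nu(r))$ vanishes for $t'\in\mathcal T\cup\{H+1\}$. For every $t\in[H]$, there is such a $t'$ with $t\le t'\le t+|t-\nu|$. Summing the rewards from stage $t$ to stage $t'-1$ gives the claim. ∎

**Step 2: narrowing the band of value functions.** A *$(\sigma,K,B)$-alignment* consists of functions $Y_h:\mathcal S\to\mathbb R$ and rewards $u^h(r)\in\mathcal L^H$, for $h\in[H]$ and $r\in F$, such that for all $h\le t\le H$:

- (a) $u^h(r)-r\in\sigma F$;
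- (b) $\|V_h^E(u^h(r))-Y_h\|\le B$;
- (c) $\|V_t^E(u^h(r)-u^t(r))\|\le K(t-h)$.

Taking $u^h(r)=r$ and $Y=0$ gives a $(0,0,H)$-alignment.

**Lemma C.2.** *If a $(\sigma,K,B)$-alignment exists, then for every integer $T\ge1$ there is an alignment with parameters*

$$\Big(N(\sigma+2),\quad NK+\frac{2NB}{T}+8\sqrt N,\quad 2\sqrt N\,T\Big).$$

*Proof.* For $\nu\in\{1,1+T,1+2T,\dots\}$, let $\alpha_\nu(h)=(1-|h-\nu|/T)^+$. These weights sum to one at each stage. Define

$$\widetilde u^h(r)=\sum_\nu\alpha_\nu(h)\big[Nu^h(c_\nu)+z_\nu(r)\big],\qquad\widetilde Y_h=N\sum_\nu\alpha_\nu(h)V_h^E(u^h(c_\nu)).$$

Subtracting $r$ from the bracket gives $N(u^h(c_\nu)-c_\nu)+(Nc_\nu+z_\nu(r)-r)$, which lies in $N(\sigma+2)F$. This proves (a). Property (b) follows from Lemma C.1, since $\alpha_\nu(h)>0$ implies $|h-\nu|\le T$.

For (c), use $\sum_\nu(\alpha_\nu(h)-\alpha_\nu(t))=0$ to write

$$\begin{aligned}V_t^E(\widetilde u^h(r)-\widetilde u^t(r))={}&N\sum_\nu\alpha_\nu(h)\,V_t^E\big(u^h(c_\nu)-u^t(c_\nu)\big)\\&+\sum_\nu\big(\alpha_\nu(h)-\alpha_\nu(t)\big)\Big[N\big(V_t^E(u^t(c_\nu))-Y_t\big)+V_t^E(z_\nu(r))\Big].\end{aligned}$$

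The first line has norm at most $NK(t-h)$. In the second line, $\sum_\nu|\alpha_\nu(h)-\alpha_\nu(t)|\le2\min\{1,(t-h)/T\}$, and every nonzero term has $|t-\nu|\le T+t-h$. Its norm is therefore at most

$$2\min\Big\{1,\frac{t-h}T\Big\}\big(NB+2\sqrt N(T+t-h)\big)\le\Big(\frac{2NB}T+8\sqrt N\Big)(t-h).\qquad∎$$

**Step 3: from the expert's values to optimal values.** An alignment controls only $V^E$. The optimal values may be much larger at states that the expert avoids, so we clip them.

A *certificate* is a sequence $(Q_h,V_h)_{h\in[H]}$ with $Q_h\in\mathcal L$, $V_h:\mathcal S\to\mathbb R$, and $Q_h(s,a)\le V_h(s)$ for all $s,a$. Its *reward* is $\rho_h=Q_h-P_hV_{h+1}$. Its *defect* is $\max_h\mathbb E_h[V_h-Q_h]$. Telescoping gives $J^\pi(\rho)=\mathbb E_{d_0}[V_1]-\mathbb E^\pi\sum_h(V_h-Q_h)$ for every $\pi$. Hence

$$\mathcal C(\rho)\le H\cdot\text{defect}.\tag{3}$$

For a tuple of rewards $\mathbf u=(u^1,\dots,u^H)$, define the reward

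$$R(\mathbf u)_h=Q_h^E(u^h)-P_hV_{h+1}^E(u^{h+1}).$$

The map $R$ is linear, and $R(r,\dots,r)=r$.

**Lemma C.3.** *Fix functions $Y_t$. Let $\mathcal U$ be a nonempty set of tuples such that, for all $\mathbf u\in\mathcal U$ and $h\le t\le H$,*

$$\|u^h\|\le M,\qquad\mathcal C(u^h)\le\eta,\qquad\|V_t^E(u^h)-Y_t\|\le M(t-h+1).$$

*Then there are functions $U_h$, common to all tuples, such that each $\mathbf u\in\mathcal U$ has a certificate of defect at most $\eta$ with*

$$\|V_h-U_h\|\le6M,\qquad\|Q_h-P_hU_{h+1}\|\le4M.$$

*Its reward is $R(\mathbf u)_h+P_hf_{h+1}$, where $\|f_{h+1}\|\le10M$ and $\mathbb E_{h+1}|f_{h+1}|\le2\eta$.*

*Proof.* For $t\le H$, define pointwise

$$U_t=\inf_{\mathbf u\in\mathcal U,\ h\le t}\big[V_t^*(u^h)+M(t-h)\big].$$

Since $V^*\ge V^E$, we have $U_t\ge Y_t-M$. The Bellman inequality $V_t^*(u^h)\ge-M+P_tV^*_{t+1}(u^h)$ gives $P_tU_{t+1}\le U_t+2M$.

Let $u^h_h$ be the stage-$h$ component of $u^h$, and set

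$$W_{h+1}=\min\{V^*_{h+1}(u^h),\,U_{h+1}+3M\},\qquad Q_h=u_h^h+P_hW_{h+1},\qquad V_h=\min\{V_h^*(u^h),\,U_h+6M\}.$$

Then $Q_h\le V_h^*(u^h)$ and $Q_h\le4M+P_hU_{h+1}\le U_h+6M$, so this is a certificate. The definition of $U$ also gives

$$-M\le W_{h+1}-U_{h+1}\le3M,\qquad0\le V_h-U_h\le6M,$$

which proves the two norm bounds.

Next, $V^E_{h+1}(u^h)\le Y_{h+1}+2M\le U_{h+1}+3M$, and likewise $V_h^E(u^h)\le U_h+2M$. Therefore

$$V^E_{h+1}(u^h)\le W_{h+1}\le V^*_{h+1}(u^h),\qquad V^E_h(u^h)\le V_h\le V^*_h(u^h).\tag{4}$$

For any reward $u$ and stage $t$, we have $\mathbb E_t[V_t^*(u)-V_t^E(u)]\le\mathcal C(u)$. Indeed, the left side is the gain from following the expert before stage $t$ and acting optimally afterwards. By (4), it follows that

$$\mathbb E_h[V_h-Q_h]\le\mathbb E_h[V_h^*(u^h)-Q_h^E(u^h)]\le\eta .$$

Finally, the reward has the stated form with

$$f_{h+1}=\big[W_{h+1}-V^E_{h+1}(u^h)\big]-\big[V_{h+1}-V^E_{h+1}(u^{h+1})\big].$$

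By (4), each bracket is nonnegative and has expectation at most $\eta$. Moreover, $\|W_{h+1}-V_{h+1}\|\le7M$ and $\|V^E_{h+1}(u^h-u^{h+1})\|\le3M$. ∎

**Step 4: extracting one reward.**

**Lemma C.4.** *Suppose that a $(\sigma,K,B)$-alignment exists, and let $M\ge\max\{\sigma+1,K,B\}$. Then there is a reward $y$ with $\|y\|\le120dM$ such that*

$$\mathcal C(y-r)+\mathcal C(r)\le46dHM\Delta\qquad\text{for all }r\in F.$$

*Proof.* Let $\eta=M\Delta$. Apply Lemma C.3 to the set of all tuples $(u^h(r))_h$ with $r\in F$. This gives common functions $U_h$ and, for each $r$, a certificate $(Q^r,V^r)$.

For each $r$ separately, apply Lemma C.3 also to the single tuple $(u^h(r)-r)_h$, with reference functions $Y_t-V_t^E(r)$. Call the resulting certificate $(Q',V')$.

By linearity of $R$, the reward of $(Q^r,V^r)$ minus that of $(Q',V')$ equals $r_h+P_hg_{h+1}$, where $\|g_{h+1}\|\le20M$ and $\mathbb E_{h+1}|g_{h+1}|\le4\eta$. Subtract $P_hg^+_{h+1}$ from $Q^r_h$, and subtract $P_hg^-_{h+1}$ from $Q'_h$. Both remain certificates, now with defect at most $5\eta$. Their rewards become $\rho^r$ and $\rho^r-r$ for some $\rho^r$. Thus

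$$\mathcal C(\rho^r-r)\le5H\eta,\qquad\|Q_h^r-P_hU_{h+1}\|\le24M,\qquad\|V_h^r-U_h\|\le6M.\tag{5}$$

For each $h$, apply Lemma B.1 to the map $r\mapsto(Q_h^r,P_{h-1}V_h^r)\in\mathcal L^2$, with $P_0=0$. We obtain rewards $r_{h,1},\dots,r_{h,4d}$. Define

$$y_h=\sum_{i=1}^{4d}\Big(Q_h^{r_{h,i}}-P_hV_{h+1}^{r_{h+1,i}}\Big).$$

By (5), $\|y\|\le4d\cdot30M$.

Given $r\in F$, let $\lambda_{h,i}$ be its spanner coefficients at stage $h$. Since $0\le1-\lambda_{h,i}\le2$, the sequence

$$\sum_i(1-\lambda_{h,i})\big(Q_h^{r_{h,i}},V_h^{r_{h,i}}\big),\qquad h\in[H],$$

is a certificate with defect at most $40d\eta$. Its reward is $y-\rho^r$. By (3), (5), and subadditivity, $\mathcal C(y-r)\le45dH\eta$. Adding $\mathcal C(r)\le\Delta$ completes the proof. ∎

**Step 5: choosing the scales.** Let $x=30N$, and take $k$ and $M$ as in (2). Then $\kappa=xM\ge120dM$. Define

$$K_j=Mx^{j-k+1},\qquad B_0=H,\qquad B_j=B_{j-1}\,x^{3/2}/K_j .$$

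By (2), $K_{k-1}=B_{k-1}=M$ and $x^{k-1}\le M$. For $1\le j\le k-1$, (2) also gives $K_j\ge x^{3/2}$. Hence the $B_j$ are nonincreasing, and $B_j\ge M\ge x^{3/2}$ for these $j$.

We claim that an $(x^j-1,K_j,B_j)$-alignment exists for each $0\le j\le k-1$. The trivial alignment covers $j=0$. For the inductive step, apply Lemma C.2 with

$$T=\Big\lfloor\frac{B_j}{2\sqrt N}\Big\rfloor\ge\frac{B_j}{4\sqrt N}.$$

The first new parameter is $N(x^{j-1}+1)\le x^j-1$. The third is at most $B_j$. The second is at most

$$NK_{j-1}+8N^{3/2}\frac{B_{j-1}}{B_j}+8\sqrt N\le K_j\Big(\frac1{30}+\frac{16}{30^{3/2}}\Big)\le K_j .$$

This proves the claim. Apply Lemma C.4 at $j=k-1$ and set $\widehat r=y/\kappa\in\mathfrak R_\phi$. Since $46dM\le\kappa$, the first statement of Theorem 4.1 follows. The remaining statements follow from (1). ∎

### C.3 Proof of Theorem 4.2

Let $n=d-2$. A *path* is a sequence $X_1,\dots,X_{H+1}\in\mathbb R^n$ with $X_{H+1}=0$. Its *speed* is $\max_h\|X_h-X_{h+1}\|$. A *test* $b$ consists of a stage $t_b\in\{2,\dots,H\}$ and a linear functional $D_b$ on $\mathbb R^n$.

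**Step 1: from tests to an MDP.**

**Lemma C.5.** *Consider finitely many tests. Suppose that each test $a$ has a path $X^a$ of speed at most $1$ such that $D_b(X^a_{t_b})=\mathbb 1\{a=b\}$ for all tests $b$.*

*Then there is a Linear MDP of dimension $d$, with two actions and a deterministic expert, that has the following property. Any $(\kappa,0)$-proxy yields a path $X$ of speed at most $2$ such that $\kappa D_b(X_{t_b})\ge1$ for all $b$.*

*Proof.* The states are $0,1,\dots,n$, an initial state $\circ$, and one state for each test. Index the feature coordinates by $\star,0,1,\dots,n$, and let

$$\overline\phi=\Big(1-\frac1H\Big)e_\star+\frac1{H(n+1)}\sum_{i=0}^ne_i,\qquad\gamma=\frac1{H(n+1)\max_b\|D_b\|_1}.$$

The actions are $1$ and $2$, and the expert always plays $1$. Set

$$\phi(i,\cdot)=e_i,\qquad\phi(\circ,\cdot)=\phi(b,1)=\overline\phi,\qquad\phi(b,2)=\overline\phi-\gamma\sum_{i=1}^nD_{b,i}(e_i-e_0).$$

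All features are probability vectors. Let $\mu_h^i$ be the point mass at state $i$, and let $\mu_h^\star$ be uniform on $\{\circ\}\cup\{b:t_b=h+1\}$. This defines a Linear MDP in which the states $0,\dots,n$ are absorbing. Test $b$ is reached only at stage $t_b$, with a probability $q_b>0$ that does not depend on the policy.

To a reward $r$ with parameters $\theta_h$, associate the path $X_{t,i}=\sum_{h\ge t}(\theta_{h,i}-\theta_{h,0})$. At test $b$, the expert's $Q$-values for actions $1$ and $2$ differ by $\gamma D_b(X_{t_b})$. The performance difference identity then gives

$$J^{\pi^E}(r)-J^\pi(r)=\gamma\sum_bq_b\,\pi_{t_b}(2|b)\,D_b(X_{t_b}).\tag{6}$$

A reward in $\mathfrak R_\phi$ has $|\theta_{h,i}|\le1$ for $0\le i\le n$, so its path has speed at most $2$. Conversely, $X^a$ is the path of the reward $r^a\in\mathfrak R_\phi$ given by $\theta_{h,i}=X^a_{h,i}-X^a_{h+1,i}$ for $i\in[n]$ and $\theta_{h,0}=\theta_{h,\star}=0$. By (6), $r^a$ is feasible.

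Let $\widehat r$ be a $(\kappa,0)$-proxy with path $X$. Fix a test $a$. Let $\pi$ play action $2$ at $a$ and act optimally for $\widehat r$ at all other tests. By (6),

$$\mathcal C_\pi(r^a)=\gamma q_a,\qquad\mathcal C_\pi(\widehat r)=\gamma q_a\,\big(D_a(X_{t_a})\big)^+ .$$

Hence $\kappa D_a(X_{t_a})\ge1$. ∎

**Step 2: a tree of tests.** Take $k$ and $M$ as in (2), with $x=m$ and horizon $H/2$. Then $mM=\Psi(m,H/2)\ge\Psi(m,H)/2$. Since $m\ge4$, (2) also gives $k\le\log_2H$. Define

$$m_1=\Big\lfloor\frac M{m^{k-1}}\Big\rfloor,\qquad m_2=\dots=m_{k+1}=m,$$

$$T_{k+1}=0,\qquad T_k=1,\qquad T_{j-1}=T_j\Big\lfloor\frac M{m^{k-j+1/2}}\Big\rfloor\quad(2\le j\le k),\qquad H'=m_1T_1 .$$

By (2), we have $H'\le H/2$, $T_{j-1}\ge mT_j$, and $1\le m_1\le m^{3/2}$. If $k\ge2$, then also $m_1\ge\sqrt m/2$.

The tests are the words $b=(b_1,\dots,b_j)$ with $1\le j\le k+1$ and $b_i\in[m_i]$. We view them as the non-root nodes of a tree, where $b$ has depth $j$. There are $m_1m^{j-1}$ nodes at depth $j$, and at most $2m_1m^k\le Hm$ in total. Their stages are

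$$t_b=t_\circ-\sum_{i\le j}(m_i-b_i)T_i,\qquad t_\circ=H+1-H'.$$

All these stages lie in $[2,t_\circ]$. Consecutive siblings at depth $j$ are $T_j$ stages apart, and a last child has the stage of its parent. Distinct nodes at depth $j\le k$ are at least $T_j$ stages apart.

The *slot* of a depth-$j$ node $b$ is $b_j\bmod m$. Distinct depth-$j$ nodes with the same slot are at least $\Gamma_j$ stages apart, where $\Gamma_1=mT_1$ and $\Gamma_j=T_{j-1}$ for $j\ge2$. Finally, set

$$L_1=H',\qquad L_j=\sqrt m\,T_{j-1}\quad(2\le j\le k),\qquad L_{k+1}=1.$$

The inequalities above give

$$L_j\le2H',\qquad L_j\le\sqrt m\,\Gamma_j,\qquad T_j\le\frac{\Gamma_j}2,\qquad\frac{T_j}{L_j}\le\frac{2m^{k-j}}M .\tag{7}$$

**Step 3: an approximate factorization.** Fix a depth $j$. For a node $b$ of depth $j$ and any node $a$, let $I(a,b)=1$ if $a$ has depth at least $j$, agrees with $b$ in its first $j-1$ letters, and has $a_j\le b_j$. Otherwise let $I(a,b)=0$.

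We claim that there are vectors $u_a^j,v_b\in\{-1,0,1\}^m$ such that

$$\xi(a,b):=I(a,b)-\frac\ell m\langle u_a^j,v_b\rangle\quad\text{satisfies}\quad|\xi(a,b)|\le\frac{2\ell^{3/2}}{\sqrt m}.\tag{8}$$

The binary expansion of $b_j$ splits $[b_j]$ into dyadic intervals, with at most one of each length $2^0,\dots,2^{\ell-1}$. We generate one coordinate of all the vectors as follows.

1. Draw one of these $\ell$ lengths uniformly at random.
2. Attach an independent random sign to each pair consisting of a word of length $j-1$ and a dyadic interval of the drawn length.
3. Give $a$ the sign attached to its first $j-1$ letters and the interval containing $a_j$. Give it $0$ if its depth is less than $j$.
4. Give $b$ the sign attached to its first $j-1$ letters and the interval of the drawn length in the splitting of $[b_j]$. Give it $0$ if there is none.

The product of the two values has mean $I(a,b)/\ell$. Repeat independently for all $m$ coordinates. By Hoeffding's inequality, (8) fails for a given pair with probability at most $2e^{-2\ell}$. There are at most $(Hm)^2$ pairs and $2(Hm)^2e^{-2\ell}<1$, so the claim holds.

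**Step 4: functionals and paths.** For each depth $j$, reserve two blocks of $m$ coordinates. Denote these blocks of $w\in\mathbb R^n$ by $w^{j,1}$ and $w^{j,2}$. They fit, because $2m(k+1)\le2m\log_22H\le n$. With $\beta=8\ell^{3/2}$, define for each depth-$j$ node

$$G_b(w)=\frac\beta{L_j}\Big(\frac\ell m\langle v_b,w^{j,1}\rangle+w^{j,2}_{\mathrm{slot}(b)}\Big),\qquad\text{so that}\quad\|G_b\|_1\le\frac{16\ell^{5/2}}{L_j}.$$

We construct the path $X^a$ up to stage $t_\circ$ as follows. Unused coordinates are zero, and block $(j,1)$ is constantly equal to $L_ju_a^j/\beta$. For each depth-$j$ node $b$, coordinate $\mathrm{slot}(b)$ of block $(j,2)$ equals $L_j\xi(a,b)/\beta$ during $[t_b,\min\{t_b+T_j,t_\circ\}]$.

By (7) and (8), these prescribed values have magnitude at most $\Gamma_j/4$. Intervals that use the same coordinate are at least $\Gamma_j-T_j\ge\Gamma_j/2$ apart. Interpolating linearly between them, and extending by constants outside, therefore has speed at most $1$.

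At stage $t_\circ$, every coordinate has magnitude at most $\max_jL_j/8\le H'$. So the path can return linearly to $0$ at stage $H+1$, again with speed at most $1$.

By construction, $G_b(X^a_t)=I(a,b)$ at the stage of $b$, and also at the stage of its next sibling if there is one. Define

$$D_b=G_b-G_{\text{previous sibling of }b}-G_{\text{last child of }b},$$

omitting any term whose node does not exist. Evaluate this at $X^a_{t_b}$. The first two terms together equal the indicator that $b$ is a prefix of $a$. The last functional equals the indicator that $b$ is a proper prefix of $a$. Thus $D_b(X^a_{t_b})=\mathbb 1\{a=b\}$, and Lemma C.5 applies.

**Step 5: summing the tests.** Let $X$ be the path obtained from a $(\kappa,0)$-proxy, and consider $\sum_bD_b(X_{t_b})$. Each $G_b$ appears once with a plus sign, at stage $t_b$. There are three cases.

- If $b$ has a next sibling, then $G_b$ also appears with a minus sign at stage $t_b+T_j$, where $j$ is the depth of $b$.
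- If $b$ is a last child of depth at least $2$, then $G_b$ also appears with a minus sign at the same stage, and cancels.
- If $b$ is the last node of depth $1$, then the term $G_b(X_{t_\circ})$ remains.

The path $X$ has speed at most $2$, so $\|X_{t_\circ}\|\le2H'$. Using $T_{k+1}=0$, $H'=m_1T_1$, and (7), we obtain

$$\sum_bD_b(X_{t_b})\le32\ell^{5/2}\Big(\frac{H'}{L_1}+\sum_{j=1}^km_1m^{j-1}\frac{T_j}{L_j}\Big)\le64(k+1)\,\ell^{5/2}\,\frac{m_1m^{k-1}}M .$$

By Lemma C.5, the left side is at least $m_1m^k/\kappa$. Since $k+1\le\ell$,

$$\kappa\ge\frac{mM}{64\,\ell^{7/2}}\ge\frac{\Psi(m,H)}{128\,\ell^{7/2}}.\qquad∎$$

**Remark C.1.** For a $(\kappa,\epsilon)$-proxy with $\epsilon\le\gamma\min_bq_b/2$, the same proof loses only a factor $2$. This threshold is inverse polynomial in $d$ and $H$, because $\|D_b\|_1\le48\ell^{5/2}$ and $q_b\ge1/(e(Hm+1))$. Hence the lower bound also applies to the guarantee of Theorem 5.1 when $\epsilon$ is this small.

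### C.4 Proof of Corollary 4.3

Let $H\le d^a$ and $x\ge\sqrt d$. By (2), a minimizer in $\Psi(x,H)$ has $k\le2a+1$. For every $\lambda\ge1$, it follows that

$$\Psi(x,H)\le\Psi(\lambda x,H)\le\lambda^{a+2}\,\Psi(x,H).$$

For large $d$, the first arguments of $\Psi$ in Theorems 4.1 and 4.2 exceed $\sqrt d$ and are within logarithmic factors of $d$. Both bounds are therefore $\widetilde\Theta(\Psi(d,H))$. ∎

## D Proof of Theorem 5.1

Work on the event that $|\widehat{\mathcal C}-\mathcal C|\le\epsilon_0$ throughout $\mathfrak R_\phi$. Then $\mathcal R_0\subseteq\widehat{\mathcal R}\subseteq\mathcal R_{2\epsilon_0}$. Every argument of $\widehat{\mathcal C}$ in the definition of $\Phi$ belongs to $\mathfrak R_\phi$.

Theorem 4.1 with $\Delta=2\epsilon_0$ shows that $\inf\Phi\le(2H+1)\epsilon_0$. Thus the returned reward has $\Phi(\widehat r)\le(2H+2)\epsilon_0$. For every $r\in\mathcal R_0$, homogeneity of $\mathcal C$ gives

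$$\mathcal C(\kappa\widehat r-r)\le(\kappa+1)(2H+3)\,\epsilon_0\le10\kappa H\epsilon_0=\epsilon .$$

By (1), $\widehat r$ is a $(\kappa,\epsilon)$-proxy. ∎
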